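# The Arithmetic Cost of High-Order Convergence for the Weighted Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-type methods of order three and four have been proposed for the weighted complementarity problem (WCP), in the expectation that a higher order saves work. We bound the possible saving. We consider deterministic real-number algorithms, of any order and with any memory, that use arithmetic, square roots and comparisons. They may evaluate the constraint map and its derivatives up to a fixed order, at a charge of $n^2$ operations per evaluation. Our problems form a class of analytic, strongly monotone WCPs that is closed under invertible linear recombination of the constraints. For large dimension $n$, the worst-case cost of reaching an accuracy $\varepsilon\le\exp(-n^{30})$ on this class is at least a constant times $n^\omega\log\log(1/\varepsilon)/\log n$, where $\omega$ is the exponent of matrix multiplication. The Newton–Shamanskii method attains this bound with $\omega$ replaced by any larger exponent. The hard problems may have badly conditioned constraints. For orthogonally invariant methods, a single well-conditioned problem suffices, and an iteration of order $p$ costs at least a constant times $n^\omega\log p/\log n$.

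**Keywords:** weighted complementarity problem; multi-step Newton method; order of convergence; arithmetic complexity; matrix multiplication

**MSC:** 65K05; 90C33; 68Q17

## 1. Introduction

The weighted complementarity problem (WCP) goes back to Potra [1], who used it to model weighted centering and Fisher market equilibria. Given a weight $w\in R^n_+$ and a map $G:R^{2n+m}\to R^{n+m}$, it asks for $(x,y,u)$ such that

$$x\in R^n_+,\quad y\in R^n_+,\quad xy=w,\quad G(x,y,u)=0, \tag{1}$$

where $xy$ is the componentwise product.

Recent work on (1) has steadily raised the local order of convergence. Zhang [2] gives a smoothing Newton method for linear $G$. Tang et al. [3] and Liu and Zhang [4] reach order three by adding a second step. Liu, Liu and Zhang [5] ask whether a still more efficient method exists. Under nonsingularity and smoothness assumptions, they obtain order four from two Newton equations with different matrices.

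A higher order does not by itself answer their question, since $k$ Newton steps can always be called one iteration of order $2^k$. What matters is the work spent per doubling of the number of correct digits. Reusing a factorization reduces this work by a factor of order $\log n$, as the analyses of Shamanskii [6] and Brent [7] show. We ask whether any method can do substantially better.

The lower bounds known to us do not decide this. Paterson [8] and Kung [9] show that a scalar rational iteration of order $p$ needs at least $\log_2p$ multiplications or divisions. Woźniakowski [10] and Arjevani et al. [11] count evaluations and leave the arithmetic free. Dereziński et al. [12] treat linear solvers that see the matrix only through matrix–vector products. In algebraic complexity, lower bounds are often expressed through the exponent $\omega$ of matrix multiplication, for which $2\le\omega\le9/4$ [13]. Baur and Strassen [14] show that the determinant is as hard as matrix multiplication, and Andrews [15] extends this to every nonzero polynomial in an ideal of large minors. These results concern a single exact computation. An iterative method need not solve any linear system exactly, and it may reuse everything it has computed before.

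We show that the price of a matrix multiplication must nevertheless be paid again and again. All results concern large $n$, the problems of Assumption 1, and the deterministic real-number model of Section 3, in which an evaluation costs $n^2$ operations.

- For $\varepsilon\le\exp(-n^{30})$, every algorithm has worst-case cost at least $c\,n^\omega\log\log(1/\varepsilon)/\log n$ (Theorem 3 and Corollary 1). Its order, memory and form are unrestricted, and it may use derivatives of any fixed order. As in affine invariant Newton theory [16], the class contains $UG$ together with $G$ for every invertible $U$. The hard matrix $U$ may be badly conditioned.
- The Newton–Shamanskii method has cost $O(n^\beta\log\log(1/\varepsilon)/\log n)$ in this range for every $\beta>\omega$ (Theorem 1). Hence this method, and Newton's method itself, are optimal on the class up to a factor $n^\delta$ for every $\delta>0$.
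- For methods invariant under orthogonal recombination of the constraints, such as that of [5], one well-conditioned problem is hard at all accuracies. An iteration of order $p$ then costs at least $c\,n^\omega\log p/\log n$, however large $p$ is (Theorem 4 and Corollary 2).

The proofs do not depend on the value of $\omega$. The lower bounds on cost go beyond a count of evaluations when $\omega>2$.

The main idea is the following. After a suitable degeneration, a computation cheaper than matrix multiplication has a Hessian of low rank with respect to the problem data. There is then a line in the data space on which its output and all its divisors are constant. On this line, the derivative of the output is a polynomial of degree less than $n^2$, which cannot approximate an inverse Jacobian very well. Degeneration by row operations is also used to expose matrix multiplication in [15]. The straight lines attached to a degenerate Hessian are classical [17].

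Section 2 introduces the problems and the tools. Section 3 describes the algorithms and gives the upper bound. Section 4 analyzes short computations, Section 5 derives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Fix an integer $r\ge1$ and a weight $w\in[0,1]^n$. Throughout, $n$ is sufficiently large in terms of $r$, and constants depend only on $r$ unless we say otherwise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for the Frobenius norm. Let

$$\mathcal T=\{x\in\mathbb C^n:\|\operatorname{Im}x\|<1/2\},\qquad \mathcal D=\{x\in R^n:\|x-e\|\le1/4\}.$$

Let $\mathcal F$ be the set of maps $f(x)=x-e+w+\psi(x)$, where $\psi$ is holomorphic on $\mathcal T$, real on $R^n$, and satisfies $\|\psi\|\le10^{-3}$ on $\mathcal T$.

**Assumption 1.** *In (1), $m=0$ and $G(x,y)=U(y-f(x))$, where $f\in\mathcal F$ and $U$ is a real invertible matrix.*

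A lower bound for this small class holds for every larger one. For $f\in\mathcal F$, put $\phi(x)=f(x)-w/x$.

**Lemma 1.** *On $\mathcal D$, we have $v^T\phi'(x)v\ge0.99\|v\|^2$ for real $v$, $\|\phi'(x)\|\le3$, and $\phi'$ is $5$-Lipschitz. The WCP has the unique solution $(x^*,w/x^*)$, where $\|x^*-e\|\le\|\psi(e)\|/0.99$ and*

$$0.99\|x-x^*\|\le\|\phi(x)\|\le3\|x-x^*\|\qquad(x\in\mathcal D). \tag{2}$$

**Proof of Lemma 1.** Cauchy's estimates give $\|\psi'\|\le0.004$ and $\|\psi''\|\le0.016$ on $R^n$. The bounds on $\phi'=I+\psi'+\operatorname{diag}(w/x^2)$ follow. Since $\phi(e)=\psi(e)$, we have $\langle\phi(x),x-e\rangle>0$ on the boundary of $\mathcal D$. Thus $\phi$ has a zero $x^*\in\mathcal D$, and the estimates follow. Two solutions of (1) satisfy $\langle x-x',y-y'\rangle\le0$, so strong monotonicity of $f$ gives uniqueness. □

A *ball* will always be an open Euclidean ball in a complex space, with a real center. A *program* of length $\Lambda$ is a sequence of $\Lambda$ steps $+,-,\times,/,\sqrt{\ }$ applied to inputs $\theta$, complex constants and earlier values. Its *critical values* are its divisors and radicands. The program, with a choice of branches, is *regular* on a domain if all its values are holomorphic there and no critical value has a zero.

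Each step is an equation of degree at most two. By Bézout's inequality [18], each value $g$ of a regular program therefore satisfies $A(\theta,g(\theta))=0$ for a nonzero polynomial $A$ of degree at most $2^\Lambda$. We say that $g$ is *algebraic of degree at most* $2^\Lambda$. If $g\not\equiv0$, we may assume that $A(\theta,0)\not\equiv0$, and every zero of $g$ is a zero of $A(\theta,0)$.

**Lemma 2.**

1. *Let $g\not\equiv0$ be a polynomial of degree at most $D$, or a holomorphic algebraic function of degree at most $D$, on a ball of radius $\eta$. Then this ball contains a ball of radius $\eta/(10D^2)$ on which $g$ has no zero.*
2. *A program of length $\Lambda$ that is regular near a point continues regularly along every path avoiding the zeros of a certain nonzero polynomial of degree at most $\Lambda2^\Lambda$.*
3. *Let $g_\nu$ be holomorphic on a domain $\Omega$, algebraic of bounded degree, and uniformly bounded on a nonempty open subset. Then the $g_\nu$ are locally uniformly bounded on $\Omega$, and their limits are algebraic.*

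**Proof of Lemma 2.** For part 1, it suffices to treat a polynomial $g$. Let $M$ be the maximum of $|g|$ on the closed real ball, attained at $a$. Kellogg's inequality [19] bounds the derivative of $g$ in any real unit direction by $D^2M/\eta$ on this ball. By iteration, the $j$th derivative is at most $(D^2/\eta)^jM$. Choose a ball of radius $\eta'=\eta/(10D^2)$ inside the given one, with center within $\eta'$ of $a$. For $\theta$ in this ball,

$$|g(\operatorname{Re}\theta)|\ge0.8M,\qquad |g(\theta)-g(\operatorname{Re}\theta)|\le(\exp(0.1)-1)M,$$

so $g(\theta)\ne0$.

For part 2, take the product of the polynomials $A(\theta,0)$ of the critical values. By induction on the steps, each critical value continues along the path and still satisfies its equation. Hence it does not vanish.

For part 3, normalize the equations $A_\nu$. It suffices to consider a subsequence with $A_\nu\to A\ne0$. Let $a(\theta)$ be the leading coefficient of $A(\theta,t)$ in $t$. The set $\Omega\setminus\{a=0\}$ is connected. Let $K$ be a compact connected subset of it that meets the given open set. For large $\rho$, the polynomial $A$ has no zero on $K\times\{|t|=\rho\}$, and neither has $A_\nu$ for large $\nu$. Thus $|g_\nu|\neq\rho$ on $K$, and by connectedness $|g_\nu|<\rho$ there. Near a zero of $a$, apply the maximum principle on small parallel discs whose boundaries avoid $\{a=0\}$. Every limit satisfies the equation $A=0$. □

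We also use Schottky's theorem, applied on complex lines, in the following form. There is an absolute constant $c_0$ such that, if $g$ is holomorphic on a ball, omits the values $2\delta$ and $3\delta$, and has modulus at most $\delta$ at the center, then $|g|\le c_0\delta$ on the concentric ball of half the radius.

For standard facts on semialgebraic sets, see [20]. A set $\mathcal B\subset R^d$ has *density zero* if $\operatorname{vol}(\mathcal B\cap[-\rho,\rho]^d)=o(\rho^d)$ as $\rho\to\infty$.

**Lemma 3.** *Let $g$ be a bounded semialgebraic map on a semialgebraic set $\mathcal B\subset R^d$ that does not have density zero. For every $\delta>0$, we have $\|g'\|<\delta$ on a set of positive measure.*

**Proof of Lemma 3.** On each line parallel to an axis, each component of $g$ is continuous and monotone on a uniformly bounded number of pieces. The integral of $\|g'\|$ over $\mathcal B\cap[-\rho,\rho]^d$ is therefore $O(\rho^{d-1})$. The claim follows. □

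The *border rank* of a complex trilinear form is the least $k$ such that the form is a limit of sums of $k$ products of linear forms. We need two published facts.

- The form $\operatorname{tr}(XYZ)$ on $s\times s$ matrices has border rank at least $s^\omega$ [18].
- If a polynomial is computed with $M$ multiplications, linear operations being free, then its gradient is computed with at most $3M$ multiplications [14].

From now on, $h=\lfloor n/4\rfloor$ and $s=\lfloor h/20\rfloor$. The next proof uses Borel-fixed subspaces, as in Landsberg and Michałek [21].

**Lemma 4.** *Let $L,L',L''$ be subspaces of $\mathbb C^{h\times h}$. Suppose that $L$ and $L'$ have codimension at most $s^2$ and that $\dim L''>4sh$. Then $\operatorname{tr}(XYZ)$, restricted to $L\times L'\times L''$, has border rank at least $s^\omega$.*

**Proof of Lemma 4.** Consider all triples of subspaces of the same dimensions on which the border rank is no larger. They form a projective variety, invariant under

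$$(X,Y,Z)\mapsto(g_1Xg_2^{-1},\,g_2Yg_3^{-1},\,g_3Zg_1^{-1}).$$

By Borel's fixed point theorem, we may assume that the triple is fixed by all upper triangular $g_1,g_2,g_3$. Each subspace is then spanned by matrix units. With $E_{ij}$, it contains every $E_{i'j'}$ with $i'\le i$ and $j'\ge j$. If it omits $E_{ij}$, its codimension is thus at least $(h-i+1)j$.

Hence $E_{h-s,s+1}\in L\cap L'$ and $E_{2s,h-2s+1}\in L''$. It follows that $E_{ij}\in L$, $E_{jk}\in L'$ and $E_{ki}\in L''$ whenever $h-2s<i\le h-s$ and $s<j,k\le2s$. These units carry the trace form of size $s$. □

## 3. Description of the Methods

An *algorithm* is a deterministic, possibly infinite, computation tree with arbitrary real constants and unlimited storage. It has two kinds of instructions.

- An *operation* is one of $+,-,\times,/$, a square root, or a sign test.
- An *evaluation* takes a point $(x,y)$ whose coordinates are available. It returns $G$ and all its partial derivatives of order at most $r$ at that point.

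On the problems to which it is applied, an algorithm never divides by zero or takes the root of a negative number. Its *cost* is the number of operations plus $n^2$ times the number of evaluations.

Let $x^j$ be the $x$-part of the $j$th evaluation point. An output is regarded as a last evaluation point, free of charge. Let $t_j$ be the number of operations between evaluations $j$ and $j+1$, and put

$$\operatorname{work}(j)=\sum_{i<j}\min\Big\{1,\ \frac1n+\frac{t_i}{n^\omega}\Big\}. \tag{3}$$

The cost incurred before evaluation $j$ is at least $n^\omega\operatorname{work}(j)$.

An algorithm is *orthogonally invariant* if, for all $f\in\mathcal F$ and all orthogonal $O$, its runs on $y-f(x)$ and $O(y-f(x))$ have the same evaluation points and the same numbers $t_j$.

**Remark 1.**

1. *Newton directions and Euclidean norms of residuals do not change when $G$ is replaced by $OG$. Nor does the matrix norm tested in the two-step method of [5]. That method is therefore orthogonally invariant, once its linear algebra routines are padded to their worst-case lengths.*
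2. *Our lower bounds are stated in terms of (3), which is stronger than stating them in terms of cost. They remain valid if an evaluation costs only $n^{\omega-1}$. Moreover, any amount of computation between two consecutive evaluations counts as at most one unit.*

The upper bound comes from the classical scheme of Shamanskii [6].

> **Algorithm 1** The Newton–Shamanskii Method
>
> **Input parameters:** integers $\sigma,k_{\max}\ge1$.
>
> **Step 0.** Let $z^0=e$ and $k=0$.
>
> **Step 1.** If $k=k_{\max}$, output $(z^k,w/z^k)$.
>
> **Step 2.** At $(z^k,w/z^k)$, form $M=G'_x-G'_y\operatorname{diag}(w/(z^k)^2)$. Compute $M^{-1}=(M^TM)^{-1}M^T$.
>
> **Step 3.** Let $v^0=z^k$ and $v^{i+1}=v^i-M^{-1}G(v^i,w/v^i)$ for $0\le i<\sigma$.
>
> **Step 4.** Let $z^{k+1}=v^\sigma$, increase $k$ by one, and go to Step 1.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\omega<\beta\le3$ and $\sigma=\lceil n^{\beta-2}\rceil$. Then each iteration of Algorithm 1 costs $O(n^\beta)$, with a constant depending on $\beta$, and*

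$$\|z^k-x^*\|\le100^{-(\sigma+1)^k}.$$

**Proof of Theorem 1.** The positive definite matrix $M^TM$ is inverted by block recursion in $O(n^\beta)$ operations [22]. Step 3 costs $O(\sigma n^2)$.

We have $M=-U\phi'(z^k)$ and $G(v,w/v)=-U\phi(v)$, so $U$ cancels in Step 3. Put $d_k=\|z^k-x^*\|$. Then $8d_0<1/100$. By Lemma 1 and induction,

$$\|v^{i+1}-x^*\|\le\frac5{0.99}\Big(d_k+\frac12\|v^i-x^*\|\Big)\|v^i-x^*\|\le8d_k\|v^i-x^*\|.$$

Hence $8d_{k+1}\le(8d_k)^{\sigma+1}$. □

## 4. Local Analysis of Short Computations

This section shows that, for most matrices $U$ in certain families, a short computation cannot multiply the number of correct digits by $n^3$. Put

$$\varepsilon_l=\exp(-n^{11+3l}),\qquad N_0=\lfloor\gamma n\rfloor,\qquad T_0=\lfloor\gamma n^\omega\rfloor.$$

The constant $\gamma\in(0,1/(7r))$ is fixed in the proof of Theorem 2.

**The matrices.** We use matrices $W_1,W_2\in\mathbb C^{n\times h}$ with orthonormal columns, and a linear map $\Gamma$ on $h\times h$ matrices, such that

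$$\Gamma(C)\Gamma(C')=0,\qquad\Gamma(C)W_1=0,\qquad\Gamma(C)W_2=W_1C. \tag{4}$$

Put $U_C=U_0(I+\Gamma(C))$. Two choices are needed.

**I.** The matrix $W=(W_1,W_2)$ consists of the first $2h$ columns of $I$. Here $\Gamma(C)=W_1CW_2^T$ and $U_0=I$.

**II.** The $j$th column of $W$ has the entries $1/\sqrt2$ and $\mathrm i/\sqrt2$ in positions $2j-1$ and $2j$, and zeros elsewhere. Here $\Gamma(C)=W_1CW_2^*-(W_1CW_2^*)^T$, and $U_0\in SO(n)$ is arbitrary. The identities (4) follow from $W^*W=I$ and $W^TW=0$. Since $\Gamma(C)$ is skew-symmetric with square zero, $U_C$ is a complex orthogonal matrix.

**The problems.** Let $q(v)=v^Tv$ and $\hat x=(x-e,1)\in\mathbb C^{n+1}$. For a finite list $P$ of points of $R^n$, define

$$\chi_P(x)=\frac1{1+q(x-e)}\prod_{a\in P}\Big(\frac{q(x-a)}{1+q(x-a)}\Big)^r.$$

This function and its derivatives of order at most $r$ vanish on $P$. On $R^n$ we have $0\le\chi_P\le1$. On $\mathcal T$ we have $\operatorname{Re}q(v)\ge\|\operatorname{Re}v\|^2-1/4$, and consequently $|\chi_P(x)|\,\|\hat x\|\le2$.

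A *family of level $l$* is specified by lists $P_0\subset\dots\subset P_l$ of length at most $lN_0$, and real $n\times(n+1)$ matrices $\theta_0,\dots,\theta_l$ with $|\theta_i|\le\varepsilon_i$. With $\chi=\chi_{P_l}$, its members are

$$f_\theta(x)=x-e+w+\sum_{i\le l}\chi_{P_i}(x)\theta_i\hat x+\chi(x)\theta\hat x,\qquad\theta\in\mathbb C^{n\times(n+1)}. \tag{5}$$

Write $\phi_\theta=f_\theta-w/x$. For real $\theta$ with $|\theta|\le\varepsilon_l$, we have $f_\theta\in\mathcal F$ with $\|\psi\|\le6\varepsilon_0$.

**The computations.** A *block of level $l$* for a complex matrix $U$ consists of such a family and a sequence of instructions without tests. The sequence has at most $T_0$ operations and at most $N_0$ evaluations of $G_\theta=U(y-f_\theta(x))$. Complex constants are allowed. The output $x(\theta)$ is the $x$-part of the last evaluation point.

A block uses at most $2T_0+2nN_0$ of the numbers returned by its evaluations. Each of these can be computed in $O((l+1)n^2)$ steps by forward differentiation of (5). Thus a block expands into a program in $\theta$ of length $O((l+1)n^5)$. Its critical values are those of its own operations, and the numbers $1+q(x-a)$ with $x$ an evaluation point and $a\in P_l\cup\{e\}$.

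Let $\eta=\varepsilon_l^3$ and $B=\{|\theta|<\eta\}$. A block is *accurate* if this program is regular on $B$ and

$$\|x(\theta)-e\|\le1/8,\qquad\|\phi_\theta(x(\theta))\|\le n\varepsilon_{l+1}\qquad(\theta\in B), \tag{6}$$

$$x(\theta)\in R^n,\qquad\chi(x(\theta))\ge\varepsilon_l^{\,n}\qquad(\theta\in B\text{ real}). \tag{7}$$

**Theorem 2.** *If $\gamma$ is a sufficiently small constant, the following holds for every $l\ge0$ and for both choices I and II. The set $\mathcal B_l$ of real matrices $C$ for which $U_C$ has an accurate block of level $l$ is of density zero.*

**Proof of Theorem 2.** Suppose that this is false.

*Step 1: passing to a limit.* There are finitely many patterns of instructions and list lengths. For a fixed pattern, a block is determined by finitely many parameters: $C$, the lists, the matrices $\theta_i$, the constants, and the values of the roots at $\theta=0$.

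By induction on the steps, regularity on $B$ is a semialgebraic condition, and all values are semialgebraic in the parameters and $\theta$. For a root, note that its graph over $B$ is the connected component of $\{(\theta,t):t^2=g(\theta)\}$ through a given point. Such components vary semialgebraically, by Hardt's triviality theorem [20]. Hence accuracy is a semialgebraic condition too.

We may therefore fix one pattern whose set of matrices $C$ does not have density zero. On this set, choose the other parameters as semialgebraic functions of $C$. They are analytic near every point outside a null set.

Let $g_1,g_2,\dots$ be the finitely many critical values. We *normalize* them by dividing each by the supremum of its modulus on $\frac12B$. By Lemma 2(3) and the theorems of Montel and Hurwitz, every sequence of normalized critical values has a subsequence converging locally uniformly on $B$ to a function without zeros. Thus, at each $\theta\in B$, the second $\theta$-derivatives of $\log g_t$ are bounded uniformly in $C$. The same holds for $x$, by (6).

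Fix a countable dense subset of $B$. Apply Lemma 3 to these second derivatives at its first $\nu$ points. We obtain matrices $C_\nu$, near which the parameters are analytic, such that

$$\partial_C\partial_\theta^2x\to0,\qquad\partial_C\partial_\theta^2\log g_t\to0\qquad\text{at }(\theta,C_\nu) \tag{8}$$

for every $\theta$ in the dense subset.

Pass to a subsequence along which $x$ and the normalized $g_t$ converge locally uniformly on $B$, to $\bar x$ and $\bar g_t$. We may also assume that $f_0$ and $\chi$ converge locally uniformly on $\mathcal T$. Conditions (6) and (7) hold in the limit, and the limit of $f_\theta$ belongs to $\mathcal F$ for real $\theta\in B$.

Choose real numbers $\lambda_t$ that are linearly independent over $\mathbb Q$. For $\mu\in\mathbb C^n$, put

$$\Phi_\mu=\mu^Tx+\sum_t\lambda_t\log g_t,\qquad\bar\Phi_\mu=\mu^T\bar x+\sum_t\lambda_t\log\bar g_t.$$

Normalization does not affect derivatives with respect to $\theta$.

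*Step 2: the limiting Hessian has low rank.* Let $V=(W_1^*,0)\in\mathbb C^{h\times(n+1)}$, and consider the bilinear form

$$H(Z,Z')=\bar\Phi_\mu''(\theta)[W_1ZV,\,W_1Z'V]$$

on $h\times h$ matrices. We claim that, for all $\theta\in B$ and all $\mu$,

$$\operatorname{rank}H\le h^2/4. \tag{9}$$

It suffices to treat $\theta$ in the dense subset. We compute in the ring $\mathbb C[\tau_0,\tau_1,\tau_2]/(\tau_0^2,\tau_1^2,\tau_2^2)$, whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m^4=0$. For $h\times h$ matrices $A,Z_1,Z_2$, run the block at

$$C=C_\nu+\tau_0A,\qquad\tilde\theta=\theta+\tau_1W_1Z_1V+\tau_2W_2Z_2V-\tau_0\tau_2W_1AZ_2V.$$

The coefficient of $\tau_0\tau_1\tau_2$ in $\Phi_\mu$ is the trilinear form

$$\Psi_\nu=-\Phi_\mu''[W_1Z_1V,\,W_1AZ_2V]+\partial_C\Phi_\mu''[A;\,W_1Z_1V,\,W_2Z_2V].$$

By (8), $\Psi_\nu\to-H(Z_1,AZ_2)$. On the other hand, (4) gives

$$Y:=U_C\tilde\theta=U_{C_\nu+\tau_0A}\,\theta+U_{C_\nu}(\tau_1W_1Z_1V+\tau_2W_2Z_2V). \tag{10}$$

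Thus $Y$ contains no product of the $\tau_i$. We use this to bound the rank of $\Psi_\nu$ on large subspaces.

We have $G_{\tilde\theta}=U_C(y-f_0(x))-\chi(x)Y\hat x$. By Leibniz's rule, each number returned by an evaluation is obtained with at most $r+1$ multiplications from entries of $Y$ and from *auxiliary values* of two types:

- analytic functions of $C$ and an evaluation point;
- entries of $Y\hat x$.

The terms $\log(1+q(x-a))$ in $\Phi_\mu$ are also of the first type.

Let $z=(z_1,\dots,z_K)$ collect the coordinates of all evaluation points, so that $K\le2nN_0$. Let $z^0$ be its constant term. Impose at most $K$ linear conditions on each of $A,Z_1,Z_2$, so that every $z_k-z_k^0$ lies in $\mathfrak m^2$. An auxiliary value $\zeta(z,Y,C)$ then equals

$$\zeta(z^0,Y,C)+\sum_k\partial_{z_k}\zeta(z^0,Y,C)\,(z_k-z_k^0).$$

The first term is either a function of $C$ alone or a fixed linear function of $Y$.

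Replace each factor $\partial_{z_k}\zeta$ by its constant term. The errors lie in $\mathfrak m^3$, so they reach $\Phi_\mu$ multiplied only by constants. The total error has the form $\sum_k\alpha_k(z_k-z_k^0)$ with $\alpha_k\in\mathfrak m$. At most $K$ further linear conditions on each matrix put all $\alpha_k$ in $\mathfrak m^2$, and then the error vanishes. The auxiliary values now require only linear operations.

Next, replace the remaining reciprocals, roots and logarithms by their cubic Taylor polynomials. This does not change their values in our ring. We obtain a computation of $\Phi_\mu$ with $M=O(T_0+nN_0)$ multiplications, whose inputs are entries of $Y$ and functions of $C$ alone.

The gradient of this computation with respect to $Y$ needs at most $3M$ multiplications. By (10), no input has a $\tau_0\tau_2$ term. Each multiplication creates at most two new products of a linear form in $A$ and a linear form in $Z_2$. Hence the $\tau_0\tau_2$ coefficients of the gradient lie in the span of $6M$ such products. Pairing them with the $\tau_1$ coefficient of $Y$ gives $\Psi_\nu$. Thus $\Psi_\nu$ has rank at most $6M$ on three subspaces of codimension at most $2K$.

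Since $s\ge n/100$, we can fix $\gamma$ so small that $2K\le s^2$ and $6M\le s^\omega/2$. This choice does not depend on $l$.

The subspaces converge along a subsequence. So $H(Z_1,AZ_2)$ has border rank less than $s^\omega$ on three subspaces of codimension at most $s^2$. Write $H(Z_1,X)=\operatorname{tr}(X\tilde Z_1)$. As $Z_1$ ranges over its subspace, $\tilde Z_1$ ranges over a space of dimension at least $\operatorname{rank}H-s^2$. Lemma 4 gives

$$\operatorname{rank}H\le4sh+s^2\le h^2/4,$$

which is (9).

*Step 3: choosing a line.* From now on, $\phi_\theta$ and $\chi$ denote the limits. For $\theta\in B$, consider

$$F(Z,b,\mu)=\bar\Phi_\mu\big(\theta+W_1ZV+(0,b)\big),$$

where $b\in\mathbb C^n$ is added to the last column. This is a function of $d=h^2+2n$ variables.

Choose $(\theta^\circ,\mu^\circ)$ at which the Hessian of $F$ at $(0,0,\mu)$ has its maximal rank over $B\times\mathbb C^n$. By the identity theorem, we may take $\theta^\circ$ real with $|\theta^\circ|<\eta/4$. Fix $\theta=\theta^\circ$ in $F$. Then $F''$ has constant rank near $\pi^\circ=(0,0,\mu^\circ)$. Put

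$$x^\circ=\bar x(\theta^\circ),\qquad\kappa=\chi(x^\circ),\qquad J=\phi'_{\theta^\circ}(x^\circ),\qquad Q=W_1^*J^{-1}W_1.$$

By (7), $\varepsilon_l^{\,n}\le\kappa\le1$. By Lemma 1, $\|J^{-1}\|\le2$ and $\operatorname{Re}(v^*J^{-1}v)\ge0.11\|v\|^2$ for all complex $v$. Hence $\|Q^{-1}\|\le10$.

By (9), the requirements

$$(Z,0,0)\in\ker F''(\pi^\circ),\qquad ZW_1^*(x^\circ-e)=0 \tag{11}$$

amount to at most $h^2/4+2n+h<h^2/2$ complex linear equations. Hermitian matrices form a real space of dimension $h^2$. So (11) has a solution $Z=Q^{-1}S$ with $S$ Hermitian and nonzero. Scale it so that $\|S\|=1$ and $S\xi=\xi$ for a unit vector $\xi$. Define

$$\theta(\tau)=\theta^\circ+\tau W_1ZV,\qquad X(\tau)=\partial_b\bar x(\theta(\tau)).$$

Note that $|W_1ZV|\le10\sqrt n$.

Near $\pi^\circ$, the fibers of $\nabla F$ are manifolds tangent to $\ker F''$. This kernel is the annihilator of the tangent space to the local image of $\nabla F$, so it is constant along each fiber. The fibers are therefore affine.

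Extend $(Z,0,0)$ to a local holomorphic field $v(\pi)\in\ker F''(\pi)$. For small $\tau$, we get

$$\nabla F(\pi+\tau v(\pi))=\nabla F(\pi). \tag{12}$$

Since $\nabla_\mu F=\bar x$, it follows that $\bar x(\theta(\tau))=x^\circ$. Differentiating (12) at $\pi^\circ$ gives

$$F''(\pi^\circ+\tau v(\pi^\circ))=F''(\pi^\circ)\,(I+\tau v'(\pi^\circ))^{-1}.$$

The matrix $X(\tau)$ is a submatrix of the left-hand side. Its entries are thus rational functions of $\tau$ whose numerators have degree less than $d$.

*Step 4: $X$ is a polynomial.* By (12), $F$ is affine along the line. As $\bar x$ is constant there,

$$\sum_t\lambda_t\frac{d\bar g_t}{\bar g_t}=a\,d\tau$$

for a constant $a$. The functions $\bar g_t(\theta(\tau))$ are algebraic, by Lemma 2(3) applied to the programs restricted to the line. Take residues on a compact Riemann surface on which they and $\tau$ are all meromorphic. At every point, $\sum_t\lambda_t\operatorname{ord}\bar g_t=0$. The independence of the $\lambda_t$ forces all orders to vanish. Hence each $\bar g_t$ is a nonzero constant on the line.

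Fix $\rho>0$ and consider the disc $\Delta=\{\theta(\tau):|\tau|\le\rho\}$. We show by induction on the steps that, for large $\nu$, the programs at $C_\nu$ continue regularly from $\theta^\circ$ to a common convex neighborhood $\Omega$ of $\Delta$.

Suppose that this holds before a step with critical value $g_t$. The normalized $g_t$ are holomorphic on $\Omega$ and converge near $\theta^\circ$. By Lemma 2(3) and Vitali's theorem, they converge locally uniformly on $\Omega$. The limit is a nonzero constant on $\Delta$. After shrinking $\Omega$, they have no zeros for large $\nu$, and the step continues. Steps without a critical value continue trivially.

Applying Lemma 2(3) and Vitali's theorem to the outputs, we see that $\bar x$ continues holomorphically to a neighborhood of $\Delta$. Since $\rho$ is arbitrary, $X$ is entire. By Step 3, it is a polynomial of degree less than $d$.

*Step 5: the contradiction.* Let $E(\theta)=\phi_\theta(\bar x(\theta))$. For $|\tau|\le\eta/n$, we have $|\theta(\tau)|\le\eta/2$. Then (6) and Cauchy's estimate give

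$$\|\partial_bE(\theta(\tau))\|\le2n\varepsilon_{l+1}/\eta.$$

Since $\phi_\theta(x)=\phi_0(x)+\chi(x)\theta\hat x$, the second condition in (11) yields

$$\partial_bE(\theta(\tau))=(J+\tau\kappa W_1ZW_1^*)X(\tau)+\kappa I.$$

Multiply by $\xi^*W_1^*J^{-1}$ on the left and by $W_1Q^{-1}\xi$ on the right. As $QZ=S$, we obtain the scalar polynomial

$$p(\tau)=(1+\kappa\tau)\,\xi^*W_1^*X(\tau)W_1Q^{-1}\xi+\kappa.$$

It has degree at most $d$, and $|p(\tau)|\le40n\varepsilon_{l+1}/\eta$ for $|\tau|\le\eta/n$. However, $p(-1/\kappa)=\kappa$. The maximum principle, applied to $p(\tau)/\tau^d$ outside this disc, gives

$$\kappa\le\frac{40n\varepsilon_{l+1}}{\eta}\Big(\frac n{\kappa\eta}\Big)^d.$$

Consequently,

$$\varepsilon_l^{\,n^3}=\varepsilon_{l+1}\ge\Big(\frac{\kappa\eta}{40n}\Big)^{d+1}\ge\varepsilon_l^{(n+4)(d+1)}.$$

This is impossible, since $d\le n^2/16+2n$. □

## 5. Lower Bounds

We divide a run into *stages*. Stage $0$ begins with the first evaluation. A stage ends just before its $(N_0+1)$st evaluation or its $(T_0+1)$st operation, whichever comes first. The next stage begins with the next evaluation.

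Every stage that is followed by another contributes at least $\gamma/2$ to (3). Hence, if evaluation $j$ belongs to stage $l$, then

$$l\le(2/\gamma)\operatorname{work}(j). \tag{13}$$

Call a point $x$ *$l$-close* if $x\in\mathcal D$ and $\|\phi(x)\|\le\varepsilon_{l+1}$. Suppose that $x^j$ belongs to stage $l$ and is not $l$-close. Lemma 1 gives $\|x^j-x^*\|\ge\varepsilon_{l+1}/3$. With $c_1=6/\gamma$, it follows from (13) that

$$\|x^j-x^*\|\ge\exp\big(-n^{15+c_1\operatorname{work}(j)}\big). \tag{14}$$

As is usual in adversary arguments, we modify the problem without changing the answers already given. Fix an algorithm and a real invertible $U$. We construct maps

$$f^{(0)}(x)=x-e+w,\qquad f^{(l+1)}(x)=f^{(l)}(x)+\chi_{P_l}(x)\theta_l\hat x,$$

where $P_l$ lists the points $x^j$ of the stages before $l$ in the run on $f^{(l)}$. The added term does not alter the run before stage $l$, nor the values of $\phi$ on $P_l$.

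**Lemma 5.** *Suppose that the run on $f^{(l)}$ reaches stage $l$, and that no point of any stage $i<l$ is $i$-close. Then there is a real $\theta_l$ with $|\theta_l|\le\varepsilon_l$ for which one of the following holds.*

1. *In the run on $f^{(l+1)}$, no point of stage $l$ is $l$-close.*
2. *For the family (5) and all real $\theta$ with $|\theta|<\varepsilon_l^2$, an initial part of stage $l$ follows one path. This part yields an accurate block of level $l$ for $U$. Moreover, regularity, (6) and (7) hold on the whole ball $|\theta|<\varepsilon_l^2$.*

**Proof of Lemma 5.** Regard $\theta_l$ as a variable in the ball $|\theta_l|<\varepsilon_l$, and simulate stage $l$ step by step. Values computed before this stage are constants. A number returned by an evaluation is computed from (5) when it is first used.

For each evaluation point $x$, we also compute the quantities

$$x_i,\qquad x_i-1-16\varepsilon_0,\qquad x_i-1-24\varepsilon_0\qquad(1\le i\le n).$$

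Unless some $x_i$ vanishes identically, we further compute $\phi_i(x)-2\varepsilon_{l+1}$ and $\phi_i(x)-3\varepsilon_{l+1}$.

After every step, use Lemma 2(1) to shrink the ball so that the new value is either identically zero or free of zeros. Then each test has a single outcome on the real points of the ball. No divisor vanishes identically, and the root of an identically zero value is replaced by the constant $0$. The resulting program is regular.

There are at most $\Lambda=O((l+1)n^5)$ steps. The final radius is therefore at least

$$\varepsilon_l\,(10\cdot4^\Lambda)^{-\Lambda}\ge2\varepsilon_l^2.$$

Fix $\theta_l$ to be the center of the final ball.

If alternative 1 fails, some evaluation point $x$ is $l$-close at the center. Then $\|x-e\|\le8\varepsilon_0$ there, by Lemma 1. None of the additional quantities for this point vanishes at the center, so none vanishes on the ball. Schottky's theorem gives

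$$|x_i-1|\le8c_0\varepsilon_0,\qquad|\phi_i(x)|\le c_0\varepsilon_{l+1}$$

on the ball of half the radius. This implies (6).

To prove (7), let $\theta$ be real and let $a\in P_l$ come from stage $i$. Either $a\notin\mathcal D$ or $\|\phi_\theta(a)\|>\varepsilon_{i+1}$. In both cases, (6) and Lemma 1 give $\|x(\theta)-a\|\ge\varepsilon_{i+1}/4$. Therefore,

$$\chi(x(\theta))\ge\frac12\prod_{i<l}\varepsilon_{i+1}^{3rN_0}\ge\frac12\varepsilon_l^{6rN_0}\ge\varepsilon_l^{\,n}.$$

Stop the simulation at this evaluation, and delete the tests and the additional quantities. This gives alternative 2. □

We first treat arbitrary algorithms.

**Theorem 3.** *For every $k>0$, there is a real unit upper triangular matrix $U$ with the following property. For every algorithm, even one designed for this $U$, there is an $f\in\mathcal F$ such that the run on $G=U(y-f(x))$ satisfies (14) for all $j$ with $\operatorname{work}(j)\le k$.*

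**Proof of Theorem 3.** Use choice I. By Theorem 2, some real $C$ lies outside $\mathcal B_l$ for all $l\le2k/\gamma$. Let $U=U_C$. At these levels, alternative 2 of Lemma 5 is impossible. Apply alternative 1 successively, stopping earlier if the run has no further stage. The last map constructed is the required $f$, by (13). □

Let $\operatorname{comp}(n,\varepsilon)$ be the least worst-case cost of an algorithm that returns a point $x$ with $\|x-x^*\|\le\varepsilon$ on every problem satisfying Assumption 1.

**Corollary 1.** *There is a constant $c>0$, and for each $\beta>\omega$ a constant $c_\beta$, such that for all large $n$ and all $\varepsilon\le\exp(-n^{30})$,*

$$c\,n^\omega\,\frac{\log\log(1/\varepsilon)}{\log n}\ \le\ \operatorname{comp}(n,\varepsilon)\ \le\ c_\beta\,n^\beta\,\frac{\log\log(1/\varepsilon)}{\log n}.$$

**Proof of Corollary 1.** Write $\varepsilon=\exp(-n^L)$, where $L\ge30$. Apply Theorem 3 with $k=(L-16)/c_1$. An algorithm of cost at most $kn^\omega$ has error at least $\exp(-n^{L-1})>\varepsilon$ on some problem. This proves the lower bound.

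For the upper bound, we may assume that $\beta\le3$. By Theorem 1, $\lceil L/(\beta-2)\rceil$ iterations of Algorithm 1 suffice. □

The matrix in Theorem 3 depends on $k$ and may be badly conditioned. For orthogonally invariant algorithms, analytic continuation removes both features.

**Theorem 4.** *For every orthogonally invariant algorithm, there is a single $f\in\mathcal F$ such that the run on $G=y-f(x)$ satisfies (14) for all $j$.*

**Proof of Theorem 4.** We show that alternative 2 of Lemma 5 never occurs for $U=I$. Suppose that it occurs at level $l$. Let $B'=\{|\theta|<\varepsilon_l^2\}$. Let $x(\theta)$ be the output of the block, which equals $x^j$ for a fixed $j$ and all real $\theta\in B'$. By invariance, the runs on $O(y-f_\theta(x))$ have the same stages and the same $x^j$ for every $O\in SO(n)$.

Only finitely many paths lead to evaluation $j$ in these runs. Partition the real pairs $(O,\theta)$ according to the path and the set of radicands that vanish. The parts are semialgebraic, so one of them has an interior point $(U_0,\theta')$.

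Delete the tests on this path, and replace the vanishing roots by $0$. We obtain a program in $(O,\theta)$ that is regular near $(U_0,\theta')$. The answers before stage $l$ are $O$ times fixed data, so the values computed before that stage depend only on $O$. The output equals $x(\theta)$ for nearby real pairs. By the identity theorem, it also does so for nearby complex orthogonal $O$ and complex $\theta$.

Now substitute $O=U_C$, using choice II with this $U_0$. We obtain a program in $(C,\theta)$ that is regular near $(0,\theta')$. By Lemma 2(2), it continues along every path in $\mathbb C^{h\times h}\times B'$ that avoids a certain algebraic hypersurface. The complement of this hypersurface is connected, and the output remains $x(\theta)$ throughout.

For almost every real $C$, the hypersurface does not contain $\{C\}\times B'$. Fix such a $C$. The values computed before stage $l$ become complex constants. We thus get a block of level $l$ for $U_C$, regular near some point of $B'$, with output $x(\theta)$.

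This block has length $O((l+1)n^5)$. By parts 2 and 1 of Lemma 2, it continues within $B'$ to a ball of radius $\varepsilon_l^3$ on which it is regular. The function $x(\theta)$ satisfies (6) and (7) there. Absorbing the center of this ball into $\theta_l$ gives an accurate block. Thus $\mathcal B_l$ contains almost every real $C$, contrary to Theorem 2.

Hence alternative 1 applies at every stage that is reached. If there are infinitely many such stages, the maps $f^{(l)}$ converge uniformly on $\mathcal T$ to some $f\in\mathcal F$, and every answer given during the construction is correct for $f$. Otherwise, let $f$ be the last map. No point of any stage $l$ is $l$-close, so (14) holds for all $j$. □

**Corollary 2.** *Consider an orthogonally invariant algorithm whose iterates are among its evaluation points and whose iterations each cost at most $\Theta$. Suppose that its iterates converge to $x^*$ with R-order at least $p>1$ on every problem $G=y-f(x)$ with $f\in\mathcal F$. Then*

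$$\Theta\ge\frac{n^\omega\log p}{c_1\log n}.$$

*Conversely, for each $\beta>\omega$ and each $p>1$, there is such an algorithm with $\Theta=O\big(n^\beta(1+\log p/\log n)\big)$, the constant depending on $\beta$.*

**Proof of Corollary 2.** On the problem of Theorem 4, the error $d_k$ of the $k$th iterate satisfies

$$\log(1/d_k)\le n^{15+c_1k\Theta/n^\omega}.$$

Taking $k$th roots and letting $k\to\infty$ gives $p\le n^{c_1\Theta/n^\omega}$.

For the converse, we may assume that $\beta\le3$. Run Algorithm 1 without stopping, and group $\lceil\log p/\log(\sigma+1)\rceil$ of its iterations into one. □

**Remark 2.**

1. *In Corollary 2, it suffices that the order is attained whenever $\sup_{\mathcal T}\|\psi\|$ is below some positive threshold. To see this, number the stages from a large $l_0$ and set $\theta_i=0$ for $i<l_0$. Then $\|\psi\|\le4\varepsilon_{l_0}$, and only the constant $15$ in (14) changes.*
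2. *For $w=0$, the point $x^*$ is the zero of $G(x,0)=-Uf(x)$. The lower bounds therefore apply to smooth systems of nonlinear equations as well.*

## 6. Conclusions

We have determined the worst-case arithmetic cost of solving the WCPs of Assumption 1 to high accuracy, up to a factor $n^\delta$ for every $\delta>0$. In the deterministic real-number model, the exponent of the cost per doubling of the correct digits is $\omega$. Higher order, memory and derivatives of any fixed order cannot lower it. For orthogonally invariant methods, the same law holds asymptotically on a single well-conditioned problem.

These results concern large dimension and high accuracy, and they leave room for the constant-factor gains reported in experiments such as those of [5]. We have not proved the lower bound for non-invariant algorithms that only need to handle well-conditioned $U$. Randomized algorithms, and linear WCPs given by explicit data, also remain to be treated.
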